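\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proj}{\boldsymbol{\Pi}_{\mathcal{W}}}

\begin{document}

\title{A Short Convergence Proof for Random Walk\\ Federated Averaging via Visit Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random walk learning, a model travels through a network and takes a gradient step at each device it visits. Wang \textit{et al}. use this update in decentralized federated averaging via random walk (DFedRW). For convex losses and step sizes of order $k^{-q}$, $\frac12<q<1$, they bound the expected error by $\mathcal{O}(1/k^{1-q})$, with explicit dependence on the size and spectral gap of the network. The difficulty is that the current model and the current device are correlated. Existing proofs of such bounds handle this with a mixing-time delay, return times, or the Poisson equation. We give a proof that needs none of these. One summation identity expresses the sampling bias through the surplus of future visits to each device. A device is visited most by a walk that starts there, so the expected surplus is controlled by a trace, and hence by the eigenvalues of the transition matrix. The argument covers non-reversible walks, and it recovers the bound of Wang \textit{et al}. with its constants and with two of its four terms removed.
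\end{abstract}

\section{Introduction}
\subsection{Motivations}
\IEEEPARstart{D}{ecentralized} federated learning trains a common model on data held by many devices, without a server. When the devices hold different data, repeated updates on one device pull the model toward a local optimum. DFedRW \cite{Wang} counters this by passing the model to a random neighbor after every step of stochastic gradient descent (SGD).

The main guarantee for this method is \cite[Theorem 1]{Wang}. For convex losses on $n$ devices and decreasing step sizes $\eta_t=\mathcal{O}(t^{-q})$, $\frac12<q<1$, it states that the averaged model $\overline{\w}^k$ satisfies
\begin{equation}\label{eq:source}
\E\big[f(\overline{\w}^k)-f(\w^*)\big]\le
\frac{\frac12\|\w^0-\w^*\|^2+\psi+\kappa+\lambda(n)}{k^{1-q}},
\end{equation}
where
\[
\psi=\frac{2(n+1)D^2}{\ln(1/\lambda_P)}\sum_{t\ge\bar K}\eta_t^2\ln t,\qquad
\kappa=\frac{(\delta^2+\hat\gamma^2)D^2}{4}\sum_t\eta_t^2,\qquad
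\lambda(n)=\sum_{t\ge1}\frac{n\eta_t}{2t}.
\]
Here $D$ bounds the gradients, $\lambda_P<1$ is a spectral parameter of the walk, $\delta$ and $\hat\gamma$ measure heterogeneity, and $\bar K$ is an unspecified integer.

If devices were sampled independently, such a bound would follow from the usual one-step inequality for SGD. The remaining work is to control the bias caused by the walk. The proof in \cite{Wang} compares each model with one so old that the walk has nearly forgotten it. This gives a bound on the bias of every single step, but the theorem needs only the sum of the biases. We show that the sum is easier to bound directly.

\subsection{Our Contributions}
The rate $\mathcal{O}(1/k^{1-q})$ is already in \cite{Sun}. Our contribution is a simpler proof, which also improves the constants.
\begin{itemize}
\item We bound the total bias by one identity and one elementary lemma on visit counts (Theorem~\ref{thm:main}). No estimate of the distance to stationarity is used, and there is no parameter to tune. Appendix~\ref{app:main} contains the whole proof.
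\item We deduce \eqref{eq:source} without $\kappa$ and $\lambda(n)$ (Corollary~\ref{cor:source}). For $\eta_t=t^{-q}$ it holds with the printed constants. For other schedules of this order it holds up to a factor that does not depend on the network or the losses, and such a factor is necessary (Proposition~\ref{prop:reading}).
\item The same proof gives the same rate when model differences are quantized (Theorem~\ref{thm:quant}).
\end{itemize}

\subsection{Organizations}
Section~\ref{sec:related} compares the known proofs and credits the ideas we use. Section~\ref{sec:problem} defines the iteration, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proofs follow in the appendices.

\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\proj$ is the Euclidean projection onto $\W$. We write $\bA(i,j)$ for a matrix entry, $\operatorname{tr}\bA$ for the trace, $\mathbf{1}\{\cdot\}$ for an indicator, and $x^+=\max\{x,0\}$. We use the convention $0^0=1$.

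\section{Related Works}\label{sec:related}
Table~\ref{tab:compare} lists what each method of proof needs in addition to the standard one-step inequality for projected SGD \cite{Nemirovski}.

\begin{table}[!t]
\centering
\caption{Ways to Control the Sampling Bias of a Random Walk.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & References & Ingredients\\
\midrule
Delay & \cite{Ram,Duchi,Sun,Ayache,Wang} & Mixing theorem, choice of window, two drift estimates, residual bias, sums over windows\\
Return times & \cite{Johansson} & Decomposition into excursions, moments of return times\\
Poisson equation & \cite{BMP,BS} & Construction of a solution, bounds on its size and variation, three-term split, boundary terms\\
Visit counts & This paper & One summation identity, one trace bound\\
\bottomrule
\end{tabular}
\end{table}

\textit{Delays and return times}. Johansson \textit{et al}. \cite{Johansson} analyzed the random walk subgradient method through return times. Ram \textit{et al}. \cite{Ram} and Duchi \textit{et al}. \cite{Duchi} instead condition on an earlier iterate. A fixed delay leaves a residual bias at every step, and tuning the delay to the horizon costs a logarithmic factor. Sun \textit{et al}. \cite{Sun} let the delay grow with time and obtained the rate $\mathcal{O}(1/k^{1-q})$ for non-reversible chains, using a mixing estimate derived from the Jordan form. The analyses in \cite{Ayache,Wang} follow this route.

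\textit{Poisson equation}. A classical alternative writes the noise as a martingale difference plus remainders \cite{BMP}. The closest recent result is due to Biyikoglu and Srikant \cite[Theorem 4.1]{BS}. Their bound, like ours, is free of logarithms, and it also covers mirror descent, periodic chains and countable state spaces. It assumes that the state-dependent part of the gradient is Lipschitz. Its constants involve the diameter of the feasible set and bounds on the Poisson solution, which have to be estimated separately before one reaches a spectral bound such as \eqref{eq:source}.

\textit{Sources of our argument}. Conditional expectations of step-size-weighted sums of future noise are the basis of Kushner's perturbed test function method \cite{KY}, a relative of the Poisson method. Our visit surplus is a sum of this kind. It is classical that each column of the deviation matrix of a finite chain is largest on the diagonal, and that its trace is Kemeny's constant \cite{KS}. Seneta \cite{Seneta} used this trace to bound the sensitivity of stationary distributions. Lemma~\ref{lem:visits} is a weighted, finite-horizon version of that trace bound.

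What we add is the combination. We sum by parts against the visit indicators themselves and apply the trace bound with the step sizes as weights. This goes from the iteration to the eigenvalues in one step.

\section{Problem Formulation}\label{sec:problem}
\subsection{Learning Objective}
There are $n\ge2$ devices. Device $i$ has the loss $f_i(\w)=\E_{\xi\sim\mathcal{D}_i}F_i(\w;\xi)$ on its dataset $\mathcal{D}_i$. Let $\W\subseteq\mathbb{R}^d$ be closed and convex, and let $\w^*$ be a minimizer over $\W$ of
\[
f(\w)=\frac1n\sum_{i=1}^n f_i(\w).
\]

\subsection{Random Walk Updates}
A walk $i_0,i_1,\dots$ moves on the devices with transition matrix $\bP$. Starting from a fixed $\w^0\in\W$, device $i_t$ computes a gradient estimate $\g^t$ and sets
\begin{equation}\label{eq:update}
\w^{t+1}=\proj(\w^t-\eta_t\g^t).
\end{equation}
The output is $\overline{\w}^k=\sum_{t=1}^k\eta_t\w^t\big/\sum_{t=1}^k\eta_t$. We write $\F_t$ for the history up to and including $i_t$ and $\w^t$, before $\g^t$ is drawn.

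The implemented DFedRW also runs several walks and periodically aggregates their models. Its convergence theorem treats the walk as one unbroken trajectory \cite[Section V-B and Appendix A]{Wang}, and is thus a statement about \eqref{eq:update}. We work with the same iteration.

\subsection{Quantized Updates}
In the quantized version, a device sends only a rounded model difference:
\begin{equation}\label{eq:qupdate}
\bu^t=\proj(\w^t-\eta_t\g^t)-\w^t,\qquad \w^{t+1}=\proj\big(\w^t+Q(\bu^t)\big).
\end{equation}
As in \cite{Wang}, $Q(\bu)$ rounds each coordinate to one of the two adjacent multiples of $s\|\bu\|$, without bias and with fresh randomness. We include the outer projection so that the reconstructed model stays in $\W$.

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:loss}
Each $f_i$ is convex and differentiable, with $\|\nabla f_i\|\le D$ on $\W$. The estimates satisfy $\E[\g^t\mid\F_t]=\nabla f_{i_t}(\w^t)$ and $\E[\|\g^t\|^2\mid\F_t]\le D^2$.
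\end{assumption}

\begin{assumption}\label{as:step}
The step sizes are deterministic, with $\eta_0\ge0$ and $\eta_1\ge\eta_2\ge\dots>0$.
\end{assumption}

\begin{assumption}\label{as:chain}
The walk satisfies $\mathbb{P}(i_{t+1}=j\mid\F_t)=\bP(i_t,j)$. The matrix $\bP$ is irreducible and aperiodic with uniform stationary distribution, and $i_0$ is uniform.
\end{assumption}

These conditions hold in the setting of \cite{Wang}. There $\W$ is compact and the datasets are finite, so $D$ exists by continuity of the gradients. The uniform start and the uniform stationary distribution are prescribed in \cite[Section III-D]{Wang}, where $\bP$ is the symmetric Metropolis--Hastings matrix. We do not require symmetry, and Remark~\ref{rem:start} treats other starts. The choice $\eta_0=0$ describes a schedule, such as $t^{-q}$, that begins at $t=1$.

Let $1,\lambda_2,\dots,\lambda_n\in\mathbb{C}$ be the eigenvalues of $\bP$, and put
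\[
\rho=\max_{l\ge2}|\lambda_l|,\qquad \lambda_P=\frac{1+\rho}{2},\qquad H=\frac{2(n-1)}{1-\rho}.
\]
An irreducible aperiodic chain has $\rho<1$ by the Perron--Frobenius theorem.

\subsection{Convergence of DFedRW and Its Quantized Version}
\begin{theorem}[Convergence of DFedRW]\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:chain}, the iteration \eqref{eq:update} satisfies, for every $k\ge1$,
\begin{equation}\label{eq:main}
\E\big[f(\overline{\w}^k)-f(\w^*)\big]\le
\frac{\frac12\|\w^0-\w^*\|^2+\frac{D^2}{2}\sum_{t=0}^k\eta_t^2+HD^2\sum_{t=1}^k\eta_{t-1}\eta_t}{\sum_{t=1}^k\eta_t}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first two terms of the numerator are those of SGD with independent samples. The third is the cost of sampling along a walk. When $\eta_t$ has order $t^{-q}$ with $\frac12<q<1$, the numerator is bounded and the denominator has order $k^{1-q}$, which is the claimed rate. Matching the constants of \eqref{eq:source} is then a matter of arithmetic.

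\begin{corollary}[The bound of Wang \textit{et al}.]\label{cor:source}
Suppose also that $\frac12<q<1$, $\eta_t=\mathcal{O}(t^{-q})$, and $\eta_t\ge ct^{-q}$ for some $c>0$ and all $t\ge1$. For every $\bar K\ge2$ and $k\ge1$,
\begin{equation}\label{eq:cor}
\E\big[f(\overline{\w}^k)-f(\w^*)\big]\le\frac{\frac12\|\w^0-\w^*\|^2+C\psi}{c\,k^{1-q}},
\end{equation}
where $C$ depends only on the step sizes and $\bar K$. If $\eta_t=ct^{-q}$ for $t\ge1$, $\eta_0=0$ and $\bar K=2$, one can take $C=1$. For symmetric $\bP$, this remains true for every $\eta_0\le\eta_1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Since $\kappa$ and $\lambda(n)$ are nonnegative, the case $c=C=1$ gives \eqref{eq:source} as printed. No hypothesis on $\delta$ or $\hat\gamma$ is needed. Quantization changes only a constant in Theorem~\ref{thm:main}.

\begin{theorem}[Convergence with quantization]\label{thm:quant}
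Under Assumptions~\ref{as:loss}--\ref{as:chain}, the iteration \eqref{eq:qupdate} satisfies \eqref{eq:main} with $D^2$ replaced by $(1+ds^2/4)D^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

Corollary~\ref{cor:source} makes explicit two quantities that \eqref{eq:source} leaves open, namely the scale of the step sizes and the integer $\bar K$. Neither can be arbitrary.

\begin{proposition}\label{prop:reading}
Inequality \eqref{eq:source} can fail for $\eta_t=ct^{-q}$ when $c$ is small. It can also fail for $\eta_t=t^{-q}$ when $\bar K$ is large.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reading}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The total sampling bias of random walk SGD pairs each change of the local losses with the surplus of visits still to come. The change is bounded through the step size, and the expected surplus is bounded by a trace. These two facts prove the convergence theorem of DFedRW for reversible and non-reversible walks alike. The effect of restarting the walks and aggregating their models with unequal weights lies outside that theorem, and we have not analyzed it.

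\appendices
\section{Proof of Theorem 1: Convergence of DFedRW}\label{app:main}
\subsection{Key Lemma}
Fix $k$. The weighted surplus of visits to device $j$ from time $t$ onward is
\[
S_j^t=\sum_{r=t}^k\eta_r\Big(\mathbf{1}\{i_r=j\}-\frac1n\Big).
\]

\begin{lemma}[Visit counts]\label{lem:visits}
For $1\le t\le k$, we have $\sum_{j=1}^n\big|\E[S_j^t\mid\F_t]\big|\le H\eta_t$.
\end{lemma}

\subsection{Completing the Proof of Theorem 1}
\begin{proof}
Subtracting a constant from each loss, we may assume that $f_j(\w^*)=0$ for all $j$. Then $f\ge0$ on $\W$, and convexity gives $\nabla f_j(\w)^\top(\w-\w^*)\ge f_j(\w)$. Projection onto $\W$ does not increase the distance to $\w^*$ or to $\w^t$. Expanding $\|\w^t-\eta_t\g^t-\w^*\|^2$ and using Assumption~\ref{as:loss}, we obtain the standard estimates
\begin{align}
2\eta_t\,\E f_{i_t}(\w^t)&\le\E\|\w^t-\w^*\|^2-\E\|\w^{t+1}-\w^*\|^2+D^2\eta_t^2,\label{eq:descent}\\
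\E\|\w^{t+1}-\w^t\|&\le D\eta_t.\label{eq:move}
\end{align}

It remains to replace $f_{i_t}$ by $f$. Let $\Delta_j^t=f_j(\w^t)-f_j(\w^{t-1})$. Substituting $f_j(\w^r)=f_j(\w^0)+\sum_{t=1}^r\Delta_j^t$ and exchanging the sums gives
\begin{equation}\label{eq:identity}
\sum_{r=0}^k\eta_r\big[f_{i_r}(\w^r)-f(\w^r)\big]
=\sum_{j=1}^n S_j^0f_j(\w^0)+\sum_{t=1}^k\sum_{j=1}^n S_j^t\Delta_j^t .
\end{equation}
The first sum on the right has mean zero, because every $i_r$ is uniform. In the second, $\Delta_j^t$ is $\F_t$-measurable and $|\Delta_j^t|\le D\|\w^t-\w^{t-1}\|$. Lemma~\ref{lem:visits} and \eqref{eq:move} therefore give
\[
\Big|\E\sum_jS_j^t\Delta_j^t\Big|
=\Big|\E\sum_j\E[S_j^t\mid\F_t]\,\Delta_j^t\Big|
\le HD^2\eta_{t-1}\eta_t .
\]
Summing \eqref{eq:descent} over $0\le t\le k$ and using \eqref{eq:identity}, we conclude that
\[
\sum_{t=0}^k\eta_t\,\E f(\w^t)\le\frac12\|\w^0-\w^*\|^2+\frac{D^2}{2}\sum_{t=0}^k\eta_t^2+HD^2\sum_{t=1}^k\eta_{t-1}\eta_t .
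\]
Drop the nonnegative term $t=0$ on the left and apply Jensen's inequality to get \eqref{eq:main}.
\end{proof}

\subsection{Deferred Proof of the Key Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Let $a_r=\eta_{t+r}$ for $0\le r\le k-t$, and $a_r=0$ for larger $r$. This sequence is nonincreasing. By the Markov property, $\E[S_j^t\mid\F_t]=\bA(i_t,j)$, where
\[
\bA(i,j)=\sum_{r\ge0}a_r\Big(\bP^r(i,j)-\frac1n\Big).
\]
Since $\bP$ is doubly stochastic, every row and every column of $\bA$ sums to zero.

A walk collects the most weight at $j$ if it starts at $j$. Indeed, if $p_m$ is the probability that a walk from $i$ first reaches $j$ at step $m$, then
\[
\sum_{r\ge0}a_r\bP^r(i,j)=\sum_{m\ge0}p_m\sum_{r\ge0}a_{m+r}\bP^r(j,j)\le\sum_{r\ge0}a_r\bP^r(j,j).
\]
Thus $\bA(j,j)$ is the largest entry of its column, and in particular it is nonnegative. Using the zero row sums and $\operatorname{tr}\bP^r=1+\sum_{l\ge2}\lambda_l^r$, we get
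\[
\sum_j|\bA(i,j)|=2\sum_j\bA(i,j)^+\le2\operatorname{tr}\bA
=2\sum_{r\ge0}a_r\sum_{l=2}^n\lambda_l^r\le\frac{2(n-1)a_0}{1-\rho}=H\eta_t.\qedhere
\]
\end{proof}

\begin{remark}[Symmetric walks]\label{rem:sym}
If $\bP$ is symmetric, so is $\bA$, and its eigenvalues are $0$ and $\sum_ra_r\lambda_l^r$ for $l\ge2$. Each row of $\bA$ then has Euclidean norm at most $\eta_t/(1-\rho)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:visits} and Theorem~\ref{thm:main} hold with $\sqrt n/(1-\rho)$ in place of $H$.
\end{remark}

\begin{remark}[Arbitrary start]\label{rem:start}
The law of $i_0$ was used only for the first sum on the right of \eqref{eq:identity}. For any law, Lemma~\ref{lem:visits} gives $\sum_j|\E S_j^0|\le2\eta_0+H\eta_1$, while $|f_j(\w^0)|\le D\|\w^0-\w^*\|$. Hence \eqref{eq:main} holds with $(2\eta_0+H\eta_1)D\|\w^0-\w^*\|$ added to the numerator.
\end{remark}

\section{Proof of Corollary 1: Comparison of Constants}\label{app:cor}
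\begin{proof}
The denominator of \eqref{eq:main} is at least $k\eta_k\ge ck^{1-q}$. Let $R$ be the sum of the last two terms of its numerator. We must show that $R\le C\psi$.

Put $L=\sum_{t\ge\bar K}\eta_t^2\log_2t$. Concavity gives $\ln(1+\rho)\ge\rho\ln2$, so $\ln(1/\lambda_P)\le(1-\rho)\ln2$ and
\begin{equation}\label{eq:psi}
\psi\ge\frac{2(n+1)}{1-\rho}D^2L\ge(H+4)D^2L.
\end{equation}
Since $2\eta_{t-1}\eta_t\le\eta_{t-1}^2+\eta_t^2$, we have $R\le(H+\frac12)D^2\sum_{t\ge0}\eta_t^2$. This proves \eqref{eq:cor} with $C=\sum_{t\ge0}\eta_t^2/L$.

Now let $\eta_t=ct^{-q}$ for $t\ge1$, $\eta_0\le\eta_1$ and $\bar K=2$. We claim that
\begin{equation}\label{eq:sandwich}
\eta_1^2\le\sum_{t\ge2}\eta_{t-1}\eta_t\le L.
\end{equation}
The first inequality follows from $\eta_t\ge\eta_1/t$ and $\sum_{t\ge2}\frac1{t(t-1)}=1$. For the second, $\eta_{t-1}\le\frac{t}{t-1}\eta_t$, so it suffices to show $\sum_{t\ge2}b_t\eta_t^2\ge0$, where $b_t=\log_2t-\frac t{t-1}$. The sequence $b_t$ increases, with $b_2=-1$, $b_3>0$, $b_4=\frac23$ and $b_8=\frac{13}7$. As $\eta_t\ge2\eta_2/t$ for $t\ge2$ and $\sum_{t\ge8}t^{-2}\ge\frac18$,
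\[
\sum_{t\ge2}b_t\eta_t^2\ge\eta_2^2\Big(-1+\frac16+\frac{13}{14}\Big)>0.
\]

By \eqref{eq:sandwich}, $\sum_{t\ge0}\eta_t^2\le3L$ and $\eta_0\eta_1\le L$. If $\eta_0=0$, then $R\le(\frac32+H)D^2L$. If $\bP$ is symmetric, Remark~\ref{rem:sym} lets us replace $R$ by $(\frac32+\frac{2\sqrt n}{1-\rho})D^2L$. Both quantities are at most $\psi$ by \eqref{eq:psi}.
\end{proof}

\section{Proof of Theorem 2: Convergence with Quantization}\label{app:quant}
\begin{proof}
Put $\omega=ds^2/4$. Each coordinate of $Q(\bu)$ ranges over an interval of length $s\|\bu\|$, so its variance is at most $s^2\|\bu\|^2/4$. Let $\E_Q$ denote expectation over the rounding at step $t$. For $\mathbf{v}\in\{\w^*,\w^t\}$, unbiasedness gives
\[
\E_Q\|\w^{t+1}-\mathbf{v}\|^2\le\|\w^t+\bu^t-\mathbf{v}\|^2+\omega\|\bu^t\|^2
\le\|\w^t-\eta_t\g^t-\mathbf{v}\|^2+\omega\eta_t^2\|\g^t\|^2.
\]
Hence \eqref{eq:descent} and \eqref{eq:move} hold with $\sqrt{1+\omega}\,D$ in place of $D$. The iterates lie in $\W$, and the proof of Theorem~\ref{thm:main} uses nothing else about the update.
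\end{proof}

\section{Proof of Proposition 1: Limits on the Constants}\label{app:reading}
\begin{proof}
Take $n=3$, $\W=[0,1]$, $f_1(w)=f_2(w)=w$ and $f_3(w)=-w$, with exact gradients and $\eta_0=0$. Then $f(w)=w/3$, $w^*=0$ and $D=1$, and the heterogeneity parameters of \cite{Wang} are $\delta=3$ and $\hat\gamma=1$. At each step, the walk stays in place with probability $1-\varepsilon$ and otherwise moves to a uniformly chosen device.

For the first claim, replace $\W$ by $[0,\frac13]$ and take $w^0=\frac13$, $\varepsilon=1$ and $\eta_t=ct^{-q}$. Fix $k$ and let $c\to0$. The left side of \eqref{eq:source} tends to $\frac19$, while the right side tends to $\frac1{18}k^{q-1}$.

For the second, keep $\W=[0,1]$ and take $w^0=0$, $\eta_t=t^{-q}$, $k\ge4$ and $\varepsilon=\frac1{2k}$. With probability at least $\frac13(1-\varepsilon)^k\ge\frac16$, the walk is at device 3 at all times $0,\dots,k$. In that case $w^t=1$ for $2\le t\le k$, and $\overline w^k\ge\frac12$ because $\sum_{t=1}^k\eta_t\ge2$. The left side of \eqref{eq:source} is therefore at least $\frac1{36}$. The sum $\kappa+\lambda(3)$ is bounded independently of $k$ and $\varepsilon$, so we can fix $k$ with $(\kappa+\lambda(3))/k^{1-q}<\frac1{36}$. Since $\psi\to0$ as $\bar K\to\infty$, inequality \eqref{eq:source} fails for all large $\bar K$.
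\end{proof}

\end{document}
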